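# LOGARITHMICALLY MANY LABELS DRIVE THE DIFFUSION: THE LABEL THRESHOLD OF SEMI-SUPERVISED DIFFUSION MAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how many labels Semi-Supervised Diffusion Maps (SSDM) needs in order to reproduce the embedding it would compute from a fully labeled dataset. The existing guarantee requires almost all of the $N$ samples to be labeled. We prove that SSDM, including the spectral shrinkage step of its implementation, has a threshold at $\log N$ labels. If $n$ random samples are labeled and $n/\log N\to\infty$, then the partially and fully labeled embeddings have the same limit, after an explicit rescaling of the interpolation parameter. This holds for compactly supported distributions of any dimension, with no manifold, density, or smoothness assumption. The limit consists of functions that are common to the data and the labels. For data with a bounded density on a Euclidean domain or an algebraic manifold, the condition $n/\log N\to\infty$ is also necessary, and with $o(\log N)$ labels every choice of label kernel and interpolation parameter returns unsupervised Diffusion Maps. We also find the exact asymptotic embedding at the threshold. The proofs rest on a regularity property of the Gaussian kernel spectrum that holds for arbitrary compactly supported measures.

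## 1 INTRODUCTION

Spectral methods represent a dataset by the leading eigenvectors of a kernel. These eigenvectors describe the dominant sources of variation, which need not be the ones relevant to a given task. Supervised manifold learning uses labels to favor the relevant sources. Since labels are expensive, its value depends on how few of them are enough.

Mendelman & Talmon (2025) introduced SSDM, which multiplies fractional powers of a data kernel and a label kernel. Unlabeled samples are isolated nodes of the label kernel. Their analysis asks whether the result approximates the inaccessible embedding computed from all the labels. For the plain product of the kernels, they bound a pseudo-spectral residual by roughly the square root of the local fraction of *unlabeled* samples. This bound is small only when nearly all labels are known, and it does not imply that the leading eigenvectors are close.

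In this paper, we answer their question when the labeled fraction tends to zero. The answer depends on a step that they describe as denoising (their Algorithm 4), in which each eigenvalue of the data kernel is replaced by a sigmoid of its *rank*. After this step, the Green's function of the data kernel has eigenvalues close to $1,\frac12,\frac13,\dots$, whatever the data are. Its trace is about $\log N$, and we show that this trace is the label threshold.

Our main contributions are as follows:

- **Distribution-Free Sufficiency**: Any number of labels $n\gg\log N$ yields the fully labeled embedding, whose limit we identify.
- **Necessity**: For a broad class of distributions, $O(\log N)$ labels do not suffice, and $o(\log N)$ labels have no effect.
- **Exact Behavior at the Threshold**: When $n\asymp\log N$, SSDM is equivalent to an explicit fully labeled problem with a saturated label term.

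## 2 RELATED WORK

Three lines of work are relevant.

The first studies products of kernels. Alternating Diffusion (Lederman & Talmon, 2018) has been analyzed through the action of its operator on fixed functions, with fully aligned samples (Talmon & Wu, 2019; Yeh et al., 2024). Arbel et al. (2026) relate the norm of $A^{1-t}B^t$ to shared eigenvectors of two fixed matrices. These results do not address scarce labels.

The second studies label rates in graph-based regression. Laplace learning degenerates with finitely many labels (Nadler et al., 2009). Calder et al. (2020) show that, on a graph with length scale $\varepsilon$, its threshold is a labeled fraction of order $\varepsilon^2$. In dimension $d$ this is at least $N^{1-2/d}$ labels. Powers of the Laplacian above $d/2$ can work with finitely many labels, under conditions on the domain, density, and length scale (Zhou & Belkin, 2011; Dunlop et al., 2020; Weihs & Thorpe, 2023). The trace of a graph kernel also appears in the transductive bounds of Johnson & Zhang (2007). These methods fit prescribed label values. In SSDM, the labels enter an eigenproblem through a second kernel, and our sufficiency result assumes no geometry.

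The third studies spectra of domains with many small holes, where the total capacity of the holes produces an additional potential (Kac, 1974; Rauch & Taylor, 1975; Cioranescu & Murat, 1982). We borrow this idea, with labeled samples in the role of holes. Since the label kernel couples the holes, our additional term is nonlocal.

## 3 BACKGROUND

### 3.1 DIFFUSION MAPS

Given $x_1,\dots,x_N\in\mathbb R^d$, let $\mathbf W(i,l)=w(x_i,x_l)$, where $w(x,x')=\exp(-|x-x'|^2/\epsilon_D)$. Let $\mathbf D_1$ and $\mathbf D_2$ be the diagonal matrices of row sums of $\mathbf W$ and $\mathbf D_1^{-1}\mathbf W\mathbf D_1^{-1}$. We use the symmetric form of the normalized kernel of Coifman & Lafon (2006):

$$\mathbf D=\mathbf D_2^{-1/2}\mathbf D_1^{-1}\mathbf W\mathbf D_1^{-1}\mathbf D_2^{-1/2}.$$

Its eigenvalues are $1=\hat\lambda_1>\hat\lambda_2\ge\dots\ge0$. Its eigenvectors $u_j$ are the Diffusion Maps coordinates. We take them orthonormal for $\langle v,z\rangle_N=\frac1N\sum_iv(i)z(i)$.

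### 3.2 SEMI-SUPERVISED DIFFUSION MAPS

Suppose that labels $y_i$ are known on a set $S$ of size $n\geq1$. Applying the same construction to these labels, with scale $\epsilon_P$, gives an $n\times n$ kernel $\mathbf P_S$ with eigenvalues $\hat\nu_k$. The label kernel is $\mathbf P=\mathbf P_S\oplus\mathbf I$. The inaccessible kernel built from all $N$ labels is denoted by $\mathbf L$.

The shrinkage step replaces $\mathbf D$ by the matrix $\widetilde{\mathbf D}$ with eigenvectors $u_j$ and eigenvalues

$$\sigma_j=\sigma\Big(\frac{j-1}{N-1}\Big),\qquad \sigma(u)=\frac12-\frac{\tanh(5u-5/2)}{2\tanh(5/2)}.$$

We write $c=-\sigma'(0)=5/\sinh5$. The SSDM coordinates are the left singular vectors $v_1,v_2,\dots$ of

$$\boldsymbol\Gamma=\mathbf P^{1-t}\widetilde{\mathbf D}^{\,t},\qquad0<t<1,$$

with $\|v_k\|_N=1$ and singular values $\mu_1\ge\mu_2\ge\cdots$.

## 4 PROPOSED FRAMEWORK

Let $(x_i,y_i)$ be independent samples from a compactly supported law on $\mathbb R^d\times\mathbb R^{d'}$ whose $x$-marginal $\rho$ has infinite support. Classes are encoded as points, for example as one-hot vectors. The set $S$ is uniformly random, independently of the samples and of the basis $(u_j)$. The scales $\epsilon_D,\epsilon_P$ are arbitrary and fixed, while $n$ and $t$ may depend on $N$. We write $\langle v,z\rangle_S=\frac1n\sum_{i\in S}v(i)z(i)$.

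The leading singular values of $\boldsymbol\Gamma$ are separated on the scale $1/N$. To compare embeddings, we therefore magnify the top of the spectrum.

**Definition 1.** *With $\gamma=2ct/N$, the embedding matrix is*

$$\mathbf M=\gamma\,\boldsymbol\Gamma\boldsymbol\Gamma^\top\big((1+\gamma)\mathbf I-\boldsymbol\Gamma\boldsymbol\Gamma^\top\big)^{-1}.$$

*Its eigenvectors are the $v_k$, in the same order, with eigenvalues $1/\theta_k=\gamma\mu_k^2/(1+\gamma-\mu_k^2)$.*

Without labels, $\mathbf M$ is the matrix $\mathbf G$ with eigenvectors $u_j$ and eigenvalues

$$g_j=\frac{\gamma\sigma_j^{2t}}{1+\gamma-\sigma_j^{2t}}\longrightarrow\frac1j.$$

We call $G(i,l)=\sum_jg_ju_j(i)u_j(l)$ the Green's function.

For a closed quadratic form $Q\ge\|\cdot\|^2$, possibly taking the value $+\infty$, let $Q^{-1}$ map $z$ to the minimizer of $Q(v)-2\langle z,v\rangle$. Lemma 1 in Appendix A shows that $\|\mathbf M-Q_N^{-1}\|\le N^{-1/2}$, where

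$$Q_N(v)=\underbrace{\sum_jg_j^{-1}\langle v,u_j\rangle_N^2}_{R_N(v)}+\langle v,\varphi(\mathbf P_S)v\rangle_S,\qquad\varphi(z)=\beta_t\frac{1-z^{2s}}{2s},\tag{1}$$

with $s=1-t$ and $\beta_t=n(1-t)/(ct)$.

Next, we define the candidate limit. Let $H$ be the $L^2$ space of the joint law, and let $H_x,H_y\subset H$ be the functions of $x$ alone and of $y$ alone. Put

$$d_1(x)=\int w(x,x')\,d\rho(x'),\qquad d_2(x)=\int\frac{w(x,x')}{d_1(x)d_1(x')}\,d\rho(x'),\qquad a=d_1^{-1}d_2^{-1/2}.$$

Let $\mathcal D$ be the integral operator on $H$ with kernel $a(x)w(x,x')a(x')$. Its positive eigenvalues are $1=\lambda_1>\lambda_2\ge\cdots$, and their eigenfunctions $\phi_j$ form an orthonormal basis of $H_x$. Likewise, the labels define an operator $\mathcal L$ with positive eigenvalues $1=\nu_1>\nu_2\ge\cdots$ and an eigenbasis $(\psi_k)$ of $H_y$. If $\dim H_y<\infty$, we set the remaining $\nu_k$ to zero. Define

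$$Q_\beta=\mathcal R+\beta\mathcal E,\qquad\mathcal R(f)=\sum_jj\langle f,\phi_j\rangle^2,\qquad\mathcal E(f)=\sum_k\log(1/\nu_k)\langle f,\psi_k\rangle^2,\tag{2}$$

where $\mathcal R=\infty$ outside $H_x$ and $\mathcal E=\infty$ outside $H_y$. Every eigenfunction of $Q_\beta$ is thus both a function of the data and a function of the label.

## 5 THEORETICAL RESULTS

### 5.1 ABOVE THE THRESHOLD

We begin with a finite-sample bound, which holds for all kernel scales and has an absolute constant. It states that the leading coordinates are nearly orthogonal to any given nuisance function.

**Proposition 1.** *Let $|q(x,y)|\le1$ and $\mathbb E[q\mid y]=0$. For $0<\delta<1/3$, with probability at least $1-3\delta$,*

$$\sum_k\frac{\langle q,v_k\rangle_N^2}{\theta_k}\le\frac{C}{\delta^2}\cdot\frac{1+\log N+\tau_P}{n},\qquad\tau_P=\frac1{\beta_t}\sum_{k\ge2}\frac1{\log(1/\hat\nu_k)}.$$

For $K$ classes, $\tau_P$ has at most $K-1$ nonzero terms. See Appendix A.2 for the proof of Proposition 1. Our main result identifies the embedding itself.

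**Theorem 1.** *Fix $\beta>0$ and let $t_n=n/(n+c\beta)$. Let $\mathbf M$ be computed from $n$ labels with $t=t_n$, and let $\mathbf M^{\rm full}$ be computed from all $N$ labels with $t=t_N$. If $n/\log N\to\infty$, then*

$$\|\mathbf M-\mathbf M^{\rm full}\|\to0\quad\text{in probability}.\tag{3}$$

*If the eigenvalues $\lambda_j$ are simple, then each $\theta_k$ converges in probability to the $k$-th eigenvalue of $Q_\beta$, taken to be $\infty$ if the domain of $Q_\beta$ has dimension less than $k$. If that eigenvalue is finite and simple, with unit eigenfunction $f_k$, then $\min_\pm\|v_k\pm f_k\|_N\to0$ in probability.*

When some $\lambda_j$ are multiple, $\mathcal R$ depends on the basis within each eigenspace, and the sample selects this basis. The proof then gives convergence to $Q_\beta$ along subsequences. Equation 3 and the following corollary need no simplicity assumption.

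**Corollary 1.** *In the setting of Theorem 1, suppose that $y=T(x)$ for a map $T$ of class $C^r$ on $\mathbb R^d$, where $r>d/2$ is an integer. If $\nu_\ell>\nu_{\ell+1}$, then with probability tending to one,*

$$\sum_{k\le\ell}\operatorname{dist}_N\big(v_k,\operatorname{span}\{\psi_1(y),\dots,\psi_\ell(y)\}\big)^2\le\frac C\beta,$$

*where $C$ does not depend on $\beta$.*

The distance is measured over all $N$ samples. Thus, SSDM recovers the diffusion map of the labels to any prescribed accuracy, although almost none of the labels were observed. The corollary includes classes with disjoint compact supports. See Appendix C for the proofs of Theorem 1 and Corollary 1.

### 5.2 BELOW THE THRESHOLD

For the converse, we need the data to be spread out.

**Assumption 1.** *One of the following holds.*

*(A) For some $1\le p\le d$, every ball of radius $r$ has $\rho$-measure at most $Cr^p$, and the polynomials of degree at most $k$, restricted to the support of $\rho$, span a space of dimension at most $Ck^p$ for all $k\geq1$.*

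*(B) $\rho$ is the invariant probability measure on an orbit of a compact group of isometries of $\mathbb R^d$.*

Case (A) covers every bounded density on a compact subset of $\mathbb R^d$ or on a compact smooth algebraic variety.

**Theorem 2.** *Under Assumption 1, if $n=o(\log N)$, then*

$$\sup\|\mathbf M-\mathbf G\|=O_P(n/\log N),$$

*where the supremum is over all $t\in(0,1)$ and all symmetric matrices $0\preceq\mathbf P_S\preceq\mathbf I$. In particular, $\min_\pm\|v_k\pm u_k\|_N=O_P(n/\log N)$ for each fixed $k$.*

Hence, no tuning helps below the threshold, even if it uses the labels. See Appendix D.2 for the proof of Theorem 2.

### 5.3 AT THE THRESHOLD

Let $\omega_i=n/G(i,i)$, and define

$$B_N(v)=\min_{z\in\mathbb R^N}\Big\{\frac1N\sum_i\omega_i\big(v(i)-z(i)\big)^2+\beta\langle z,(-\log\mathbf L)z\rangle_N\Big\}.\tag{4}$$

A component of $z$ in $\ker\mathbf L$ has infinite cost. For $\beta=\infty$, the second term restricts $z$ to multiples of the top eigenvector of $\mathbf L$.

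**Theorem 3.** *Under Assumption 1, suppose that $n/\log N\to\kappa\in(0,\infty)$ and $\beta_t\to\beta\in(0,\infty]$. Then*

$$\|\mathbf M-(R_N+B_N)^{-1}\|\to0\quad\text{in probability}.$$

*In case (B), the same holds with every $\omega_i$ replaced by $\kappa$, that is, with*

$$B_N(v)=\langle v,\Theta(\mathbf L)v\rangle_N,\qquad\Theta(z)=\Big(\frac1\kappa+\frac1{\beta\log(1/z)}\Big)^{-1},\quad\Theta(1)=0.\tag{5}$$

The labels may be arbitrarily noisy. Equation 5 quantifies the effect of missing labels: the label cost $\beta\log(1/z)$ saturates at $\kappa$.

**Corollary 2.** *Under Assumption 1, Eq. 3 holds if and only if $n/\log N\to\infty$.*

See Appendix D.3 for the proofs of Theorem 3 and Corollary 2. Finally, we show that the shrinkage is responsible for the logarithm.

**Proposition 2.** *Without shrinkage, $\|\mathbf P^{1-t}\mathbf D^t-\mathbf D^t\|\le(Cn/N)^{t/2}$.*

For fixed $t$, the eigenvalues of $\mathbf D^t$ converge to $\lambda_j^t$. Its leading eigenspaces are therefore unaffected by $o(N)$ labels, so the shrinkage lowers the threshold from order $N$ to order $\log N$. See Appendix A.2 for the proof.

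## 6 TOY PROBLEM

We apply the results to an idealized version of the rotating figures of Mendelman & Talmon (2025). Let $\alpha_1,\alpha_2,\alpha_3$ be independent uniform angles. The data consist of three blocks, each a free orbit of an orthogonal action of the circle, and the label is $y=(\cos\alpha_1,\sin\alpha_1)$. Assumption 1(B) holds. By Corollary 1, when $n\gg\log N$, the first three coordinates span $1,\cos\alpha_1,\sin\alpha_1$ up to an error $O(\beta^{-1/2})$.

Now let $n\sim\kappa\log N$. The $\phi_j$ are combinations of products of harmonics. Suppose that distinct triples of absolute frequencies have distinct eigenvalues, so that each $\phi_j$ is also an eigenfunction of $\mathcal L$, say with eigenvalue $\nu$. By Eq. 5, SSDM sorts the Diffusion Maps coordinates by the score $j+\Theta(\nu)$. A coordinate involving a nuisance angle has score $j+\kappa$, whereas a harmonic of $\alpha_1$ has a score close to $j$ when $\beta$ is small. Every additional $\log N$ labels therefore advance the relevant coordinates by about one position.

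If $t<1$ is fixed, then $\beta=\infty$. All nonconstant coordinates receive the same penalty $\kappa$, and their order does not change. At this label budget, $1-t$ must be $O(1/n)$ for the labels to help. This is consistent with the reported observation that the best $t$ for SSDM usually lies in $[0.9,1)$.

## 7 CONCLUSION

We showed that the label threshold of SSDM is $\log N$, and we described the embedding below, at, and above it. We remark on the scope of the results. The threshold is a property of this algorithm, not an information-theoretic bound. The theorems use fixed kernel scales, symmetric normalization, and Euclidean label distances, and Theorem 1 gives no rate. If the data and labels share no nonconstant function, then the limit in Theorem 1 has rank one, and the informative description is Theorem 3. Shrinking scales, and necessity on arbitrary smooth manifolds, remain open.

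# A PRELIMINARIES

Constants $C,c'>0$ do not depend on $N,n,t$ and may change between lines. We write $\hat\Pi_J$ and $\Pi_J$ for the projections onto the spans of $u_1,\dots,u_J$ and $\phi_1,\dots,\phi_J$. For $J>N$, we set $\hat\Pi_J=\mathbf I$ and $\hat\lambda_J=0$. Let $\mathbf S$ be restriction to $S$, with adjoint $\mathbf S^*$ for the normalized inner products. The matrix $\mathbf{SGS}^*$ has entries $G(i,l)/n$.

## A.1 ENERGY AND SAMPLING

**Lemma 1.** *(a) $g_j\le1/j$ for all $j$, and $1/g_j\le j(1+Cj/N)$ for $j\le N/2$.*

*(b) $\mathbf M=\mathbf P^sQ_N^{-1}\mathbf P^s$ and $\|(\mathbf I-\mathbf P^s)(Q_N^{-1})^{1/2}\|\le\sqrt\gamma$. Hence $\|\mathbf M-Q_N^{-1}\|\le2\sqrt\gamma\le N^{-1/2}$.*

***Proof.*** (a) We have $g_N=0$. For $j<N$, put $u=(j-1)/(N-1)$, so that

$$1/g_j=\sigma(u)^{-2t}+\big(\sigma(u)^{-2t}-1\big)/\gamma.$$

Since $|\sigma'|\ge c$ on $[0,1]$, we have $\sigma^{-2t}-1\ge2t(1-\sigma)\ge2tcu$. Thus $1/g_j\ge1+Nu\ge j$. For $u\le1/2$, Taylor's theorem gives $\sigma^{-2t}-1\le2tcu(1+Cu)$. The upper bound follows because $Nu=j-1+u$.

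(b) Let $\mathbf A=\widetilde{\mathbf D}^t$ and $\mathbf Z=(1+\gamma)\mathbf I-\mathbf A\mathbf P^{2s}\mathbf A$. For $z\perp u_N$, Eq. 1 gives $\gamma Q_N(\mathbf Az)=\langle z,\mathbf Zz\rangle_N$. Therefore $Q_N^{-1}=\gamma\mathbf{AZ}^{-1}\mathbf A$, while $\mathbf M=\gamma\boldsymbol\Gamma\mathbf Z^{-1}\boldsymbol\Gamma^\top$. The norm bounds follow from $\|Q_N^{-1}\|\le1$ and

$$\|(\mathbf I-\mathbf P^s)v\|_N^2\le\langle v,(\mathbf I-\mathbf P^{2s})v\rangle_N\le\gamma Q_N(v).\qquad\square$$

**Lemma 2.** *(a) For a bounded function $q$, there is a random variable $\Delta(q)\ge 0$ such that, for all $v$ with $R_N(v)<\infty$,*

$$|\langle q,v\rangle_S-\langle q,v\rangle_N|^2\le\Delta(q)R_N(v),\qquad\mathbb E\Delta(q)\le\|q\|_\infty^2\frac{1+\log N}n.$$

*(b) For $J\geq0$, the off-diagonal part $\mathbf O_J$ of $\mathbf{SG}(\mathbf I-\hat\Pi_J)\mathbf S^*$ satisfies $\mathbb E\|\mathbf O_J\|^2\le2/(J+1)$.*

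***Proof.*** (a) By Cauchy–Schwarz, we can take $\Delta(q)=\sum_jg_j(\langle q,u_j\rangle_S-\langle q,u_j\rangle_N)^2$. Each bracket is the error of a sample mean drawn without replacement, so its second moment is at most $\|q\|_\infty^2/n$. Also, $\sum_jg_j\le1+\log N$.

(b) A given pair of distinct indices lies in $S$ with probability at most $n^2/N^2$. The expected squared Frobenius norm is thus at most $\sum_{j>J}g_j^2\le2/(J+1)$. $\square$

## A.2 PROOFS OF PROPOSITIONS 1 AND 2

***Proof*** *of Proposition 1.* Let $\tau=1+\log N$ and $\mathbf B=\varphi(\mathbf P_S)+\tau^{-1}\mathbf I$. The inequality $(1-e^{-x})^{-1}\le1+1/x$ gives

$$\frac1{\varphi(z)}\le\frac{2ct}n+\frac1{\beta_t\log(1/z)}.$$

Hence $\operatorname{tr}\mathbf B^{-1}\le2\tau+\tau_P$. Given $S$ and the labels, the values of $q$ on $S$ are independent and centered. The conditional mean of $\langle q,\mathbf B^{-1}q\rangle_S$ is therefore at most $(2\tau+\tau_P)/n$. Moreover, $\|v\|_S^2\le R_N(v)\sum_jg_j\|u_j\|_S^2$, and the last sum has mean at most $\tau$.

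Apply Markov's inequality to these two quantities and to $\Delta(q)$. With probability at least $1-3\delta$, for all $v$,

$$\langle q,v\rangle_N^2\le2\Delta(q)R_N(v)+2\langle q,\mathbf B^{-1}q\rangle_S\langle v,\mathbf Bv\rangle_S\le\frac{C(\tau+\tau_P)}{\delta^2n}Q_N(v).$$

This bounds $\langle q,Q_N^{-1}q\rangle_N$. By Lemma 1(b), $\langle q,\mathbf Mq\rangle_N\le2\langle q,Q_N^{-1}q\rangle_N+2\gamma$, which proves the claim. $\square$

***Proof*** *of Proposition 2.* The matrix $\mathbf I-\mathbf P^s$ is a symmetric contraction whose range is supported on $S$. For a unit vector $z$ supported on $S$, Jensen's inequality gives

$$\|\mathbf D^tz\|^2\le\langle z,\mathbf D^2z\rangle^t\le\langle z,\mathbf Dz\rangle^t\le(Cn/N)^t,$$

because the entries of $\mathbf D$ are at most $C/N$. $\square$

## A.3 DISCRETE-TO-CONTINUUM CONVERGENCE

We prove convergence in probability by subsequences. Given countably many statements of convergence in probability, we pass to a subsequence along which they all hold almost surely, and fix an outcome. We may then extract further subsequences depending on that outcome. We always include the weak convergence of the empirical measures of all samples and, when $n\to\infty$, of the labeled samples.

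A bounded sequence $v_N\in\mathbb R^N$ converges *weakly* to $f\in H$ if $\langle v_N,q\rangle_N\to\langle f,q\rangle$ for all continuous $q$. It converges *strongly* if also $\|v_N\|_N\to\|f\|$. The same definitions apply on $S$. We use the following standard facts (Kuwae & Shioya, 2003; von Luxburg et al., 2008).

**(F1)** Bounded sequences have weakly convergent subsequences. Inner products of a weakly and a strongly convergent sequence converge. The samples of a fixed $f\in H$ converge strongly to $f$, by the law of large numbers.

**(F2)** Positive semidefinite matrices $\mathbf A_N$ converge *compactly* to $\mathcal A$ if $\mathbf A_Nz_N\to\mathcal Az$ strongly whenever $z_N\to z$ weakly. In that case, the ordered eigenvalues converge. Along a subsequence, the eigenvectors with positive limiting eigenvalues converge strongly to orthonormal eigenfunctions.

**(F3)** We have $\mathbf D(i,l)=\hat a(x_i)w(x_i,x_l)\hat a(x_l)/N$, where the empirical version $\hat a$ of $a$ converges uniformly to $a$. Hence $\mathbf D\to\mathcal D$ compactly. Along a subsequence, each $u_j$ converges uniformly on the sample to $\phi_j$, for some ordered eigenbasis $(\phi_j)$. By polynomial approximation, for continuous $\chi$ on $[0,1]$, the form $\langle v,\chi(\mathbf D)v\rangle_N$ converges along strongly convergent sequences. It is weakly lower semicontinuous if $\chi\ge0$. The same holds for $\mathbf P_S$ and $\mathbf L$, with limit $\mathcal L$.

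**(F4)** On a fixed cube containing the support, $\hat a/a$ is bounded above and below by positive constants, and $\|\hat a/a-1\|_{C^1}=O_P(N^{-1/2})$. Indeed, $w$ is bounded below there. An empirical mean of $w(\cdot,x_i)$ with a fixed bounded weight has error $O_P(N^{-1/2})$ in the reproducing kernel Hilbert space of $w$, which embeds in $C^1$. Apply this to $d_1$ and then to $d_2$. The same holds for the labels, with $n$ in place of $N$.

# B THE SPECTRUM OF THE GAUSSIAN KERNEL

Rescale so that $w(x,x')=e^{-|x-x'|^2/2}$, and choose $R\ge1$ with $|x|\le R$ on the support of $\rho$. Let $\mathcal F$ be the Fock space, with orthonormal basis $e_\alpha=x^\alpha/\sqrt{\alpha!}$ and reproducing kernel $e^{x\cdot x'}$. Put

$$b=ae^{-|x|^2/2},\qquad\hat b=\hat ae^{-|x|^2/2},\qquad r=\hat b/b.$$

The maps $\iota F=bF\in H$ and $\hat\iota F=\hat bF\in\mathbb R^N$ satisfy $\mathcal D=\iota\iota^*$ and $\mathbf D=\hat\iota\hat\iota^*$. In particular, $\phi_j=bF_j/\sqrt{\lambda_j}$ with $F_j$ orthonormal in $\mathcal F$, and

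$$\|(\mathbf I-\hat\Pi_J)\hat bF\|_N^2\le\hat\lambda_{J+1}\|F\|_{\mathcal F}^2,\qquad\mathbb E\sum_{j>J}\hat\lambda_j\le C\sum_{j>J}\lambda_j.\tag{6}$$

The first inequality also holds for the population quantities. For the second, bound the sum by the trace of $\hat\iota^*\hat\iota$ on $\{F_1,\dots,F_J\}^\perp$ and use $r\le C$.

## B.1 A UNIVERSAL REGULARITY PROPERTY

Ranks would be unstable under sampling if the spectrum had long plateaus. Upper bounds on eigenvalues, such as those of Belkin (2018), do not exclude plateaus. The next lemma excludes them for every compactly supported measure. Its proof uses weighted shifts of the kind studied by Arveson (1998).

**Lemma 3.** *For every $A>0$,*

$$\#\{l:\lambda_l\ge j^{-A}\lambda_j\}\le(1+o(1))j\quad\text{as }j\to\infty.$$

*Moreover, $\sum_{l\ge j}\lambda_l\le Cj\lambda_j$ for all $j$.*

***Proof.*** Let $\mathcal C=\iota^*\iota$, which is trace class with nonzero eigenvalues $\lambda_l$. Put $\chi(z)=\min(1,z/\lambda)$ and $\mathcal N(\lambda)=\operatorname{tr}\chi(\mathcal C)$. Both claims follow once we show that

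$$X:=\mathcal N(j^{-A}\lambda_j)\le(1+o(1))j.\tag{7}$$

Define $Ze_\alpha=(|\alpha|+d)^{-1/2}e_\alpha$. For $i=1,\dots,d$, let $V_iF$ be $ZF$ multiplied by the $i$-th coordinate function. Computing on the basis gives

$$\sum_iV_i^*V_i=I,\qquad\sum_iV_iV_i^*e_\alpha=\frac{|\alpha|}{|\alpha|+d-1}e_\alpha\quad(\alpha\ne0).$$

Let $\mathcal C'=\sum_iV_i^*\mathcal CV_i$, and fix an integer $k\ge d$. The polynomials of degree less than $k$ span a space of dimension at most $k^d$. We bound $\operatorname{tr}\chi(\mathcal C')$ from both sides.

For a unit eigenvector $F$ of $\mathcal C'$, the spectral measures of $\mathcal C$ at the vectors $V_iF$ sum to a probability measure. Since $\chi$ is concave, $\chi(\langle F,\mathcal C'F\rangle)\ge\sum_i\langle V_iF,\chi(\mathcal C)V_iF\rangle$. Summing over an eigenbasis yields

$$\operatorname{tr}\chi(\mathcal C')\ge\operatorname{tr}\Big(\chi(\mathcal C)\sum_iV_iV_i^*\Big)\ge\frac k{k+d}\big(\mathcal N(\lambda)-k^d\big).$$

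On the other hand, $\langle F,\mathcal C'F\rangle=\int|x|^2(ZF)^2b^2\,d\rho$, so $\mathcal C'\preceq R^2Z\mathcal CZ$. The operator $Z\mathcal CZ$ has the same nonzero eigenvalues as $\mathcal C^{1/2}Z^2\mathcal C^{1/2}$. The latter is at most $\mathcal C/k$ plus a positive operator of rank at most $k^d$. By Weyl's inequalities,

$$\operatorname{tr}\chi(\mathcal C')\le k^d+\mathcal N(k\lambda/R^2).$$

Combining the two bounds gives

$$\mathcal N(\lambda)\le(1+d/k)\,\mathcal N(k\lambda/R^2)+3k^d.\tag{8}$$

Take $k=\lceil j^{1/(2d)}\rceil$, and iterate Eq. 8 a fixed number $m>2dA$ of times. For large $j$ we have $(k/R^2)^m\ge2j^A$, so

$$X\le(1+o(1))\,\mathcal N(2\lambda_j)+O(\sqrt j).$$

Finally, $2\mathcal N(2\lambda_j)\le2j+\sum_{l>j}\lambda_l/\lambda_j=j+\mathcal N(\lambda_j)\le j+X$. Since $X$ is finite, Eq. 7 follows. $\square$

Let $m_j=\#\{l:\lambda_l\ge\lambda_j\}$. By Lemma 3, $j\le m_j\le(1+o(1))j$. The form $\overline{\mathcal R}(f)=\sum_jm_j\langle f,\phi_j\rangle^2$ on $H_x$ does not depend on the eigenbasis, and $\mathcal R\le\overline{\mathcal R}\le C\mathcal R$.

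## B.2 POLYNOMIALS

Let $h_k\le(k+1)^d$ be the dimension of the space of polynomials of degree at most $k$, restricted to the support of $\rho$.

**Lemma 4.** *Let $k$ be larger than a constant, let $J\ge h_{2k}$, and let $\pi$ be a polynomial of degree at most $k$ with $|\pi|\le1$ on $[-R,R]^d$. Then*

$$\|(I-\Pi_J)b\pi\|\le e^{-k},\qquad\|(\mathbf I-\hat\Pi_J)\hat b\pi\|_N\le e^{-k}.$$

*Consequently, $\mathcal R(f)<\infty$ whenever $f(x)$ has more than $d/2$ continuous derivatives.*

***Proof.*** On polynomials of degree at most $2k$, the maps $\iota,\hat\iota$ have rank at most $h_{2k}$. If $F$ is orthogonal to these polynomials and $|x|\le R$, then $F(x)^2\le\|F\|_{\mathcal F}^2\sum_{l>2k}R^{2l}/l!$. Hence $\lambda_{J+1},\hat\lambda_{J+1}\le C^kk^{-2k}$.

Expanding $\pi$ in Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^k$. Thus $\|\pi\|_{\mathcal F}^2\le C^kk^k$, and Eq. 6 gives both inequalities.

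If $f\in C^m$ with $m>d/2$, Jackson's theorem approximates $f/b$ on the cube by a polynomial of degree $k$, with error $O(k^{-m})$. Therefore $\|(I-\Pi_J)f\|^2=O(J^{-2m/d})$, and $\mathcal R(f)=\sum_{J\ge0}\|(I-\Pi_J)f\|^2<\infty$. $\square$

## B.3 STABILITY OF THE ENERGIES UNDER SAMPLING

**Lemma 5.** *(a) If $\mathcal R(f)<\infty$, then $\sum_jm_j\langle f,u_j\rangle_N^2\to\overline{\mathcal R}(f)$ in probability.*

*(b) If $\mathcal E(f)<\infty$, $n\to\infty$, and $t=t_n$, then $\langle f,\varphi(\mathbf P_S)f\rangle_S\le\beta\mathcal E(f)+o_P(1)$.*

***Proof.*** (a) By (F1) and (F3), the sum over each block of equal $\lambda_j$ converges. It remains to show that $\sum_{j>J}j\langle f,u_j\rangle_N^2$ tends to zero in probability as $N\to\infty$ and then $J\to\infty$. Split $f=rf+(1-r)f$.

Write $f_j=\langle f,\phi_j\rangle$. Then $\Pi_Jf=bF$ with $\|F\|_{\mathcal F}^2=\sum_{j\le J}f_j^2/\lambda_j$. By Eq. 6 and Lemma 3, $\mathbb E\hat\lambda_{2J+1}\le CJ^{-1}\sum_{l>J}\lambda_l\le C\lambda_J$. Hence

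$$\mathbb E\|(\mathbf I-\hat\Pi_{2J})rf\|_N^2\le C\delta_J,\qquad\delta_J=\sum_{j>J}f_j^2+\lambda_J\sum_{j\le J}\frac{f_j^2}{\lambda_j}.$$

Lemma 3 also gives $\sum_J\delta_J\le C\mathcal R(f)<\infty$. For $j>4J_0$, at least $j/4$ integers $J\ge J_0$ satisfy $2J<j$. Therefore

$$\mathbb E\sum_{j>4J_0}j\langle rf,u_j\rangle_N^2\le C\sum_{J\ge J_0}\delta_J,$$

which tends to zero with $J_0$, uniformly in $N$.

For the other part, put $\xi_N=\sqrt N(1-r)$, and let $\mathbf A$ have eigenvectors $u_j$ and eigenvalues $j/N$. Then

$$\sum_jj\langle(1-r)f,u_j\rangle_N^2=\langle\xi_Nf,\mathbf A\xi_Nf\rangle_N.$$

For a fixed continuous $\xi(x)$, we have $\langle\xi f,\mathbf A\xi f\rangle_N\to0$ in probability, because $\mathbf A\preceq(J/N)\mathbf I+(\mathbf I-\hat\Pi_J)$ for every $J$ and $\xi f\in H_x$. By (F4) and the Arzelà–Ascoli theorem, $\xi_N$ lies in a fixed compact set of continuous functions with probability arbitrarily close to one. Since $0\preceq\mathbf A\preceq\mathbf I$, a finite net extends the conclusion to $\xi_N$.

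(b) Now let $b,\hat b,r,\mathcal F$ refer to the labels, and put $\xi_n=\sqrt n(1-r)$. The label energy of $(1-r)f$ equals

$$(2ct)^{-1}\langle\xi_nf,(\mathbf I-\mathbf P_S^{2s})\xi_nf\rangle_S.$$

Since $s\to0$, for each $\eta>0$ we eventually have $\mathbf I-\mathbf P_S^{2s}\preceq\mathbf I-\mathbf P_S^\eta$. Also, $I-\mathcal L^\eta\to0$ strongly on $H_y$ as $\eta\to0$. By (F3) and the same net argument, this energy tends to zero in probability.

For $rf$, we use

$$\frac{\varphi(z)}\beta\le\log\frac1z=\log\frac1{z+\eta}+\int_0^\eta\frac{d\lambda}{z+\lambda}.$$

By (F3), the quadratic form of the first term converges to a limit that is at most $\mathcal E(f)$. For the second term, the ridge regression identity reads

$$\langle rf,(\mathbf P_S+\lambda)^{-1}rf\rangle_S=\min_{F\in\mathcal F}\big\{\lambda^{-1}\|r(f-bF)\|_S^2+\|F\|_{\mathcal F}^2\big\}.$$

Inserting the population minimizer bounds its mean by $C\langle f,(\mathcal L+\lambda)^{-1}f\rangle$. The integral term therefore has mean at most $C\sum_k\log(1+\eta/\nu_k)\langle f,\psi_k\rangle^2$. This tends to zero with $\eta$, because $\mathcal E(f)<\infty$. $\square$

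# C PROOFS ABOVE THE THRESHOLD

## C.1 PROOF OF THEOREM 1

***Proof.*** Note that $t=t_n$ gives $\beta_t=\beta$ and $s\to0$. Choose a countable set $\mathcal A$ that is dense in the domain of $Q_\beta$ for the norm $(\overline{\mathcal R}+\mathcal E)^{1/2}$. Choose also a countable, uniformly dense set of continuous functions $q$ that contains $\psi_1$. By Lemma 2(a) and $n/\log N\to\infty$, we have $\Delta(q)\to0$ in probability for each of them.

As in Appendix A.3, fix a subsequence and an outcome for which these limits hold, together with (F1) and Lemma 5 for all $f\in\mathcal A$. Pass to a further subsequence along which $u_j\to\phi_j$ for all $j$, and define $Q_\beta$ with this basis.

**Step 1: Compactness and lower bound.** Suppose that $Q_N(v_N)\le C$. By Lemma 1(a), $\sum_jj\langle v_N,u_j\rangle_N^2\le C$. Along a subsequence, $v_N$ therefore converges strongly to some $f\in H_x$, and $\mathcal R(f)\le\liminf R_N(v_N)$.

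We claim that the restriction of $v_N$ to $S$ converges weakly to the same $f$. By Lemma 2(a), $\langle q,v_N\rangle_S\to\langle q,f\rangle$ for each chosen $q$, so it suffices to bound $\|v_N\|_S$. We have $\varphi(z)\ge\beta(1-z)/2$ and $\hat\nu_2\to\nu_2<1$. The top eigenvector of $\mathbf P_S$ converges uniformly to $\psi_1$. Thus

$$\|v_N\|_S^2\le C+\big(|\langle\psi_1,v_N\rangle_S|+o(1)\|v_N\|_S\big)^2,$$

which proves the claim.

For fixed $\eta>0$, we eventually have $\varphi(z)\ge\beta(1-z^\eta)/\eta$. By (F3),

$$\liminf\langle v_N,\varphi(\mathbf P_S)v_N\rangle_S\ge\frac\beta\eta\langle f,(I-\mathcal L^\eta)f\rangle.$$

As $\eta\downarrow0$, the right side increases to $\beta\mathcal E(f)$. This includes the value $\infty$ when $f\notin H_y$, since $\mathcal L$ vanishes on $H_y^\perp$. Hence $Q_\beta(f)\le\liminf Q_N(v_N)$.

**Step 2: Upper bound.** For $f\in\mathcal A$, let $v_N=\hat\Pi_{\lfloor N/2\rfloor}f$. The nonnegative series in Lemma 5(a) converges termwise and in sum, so its tails are uniformly small. By Lemma 1(a), $R_N(v_N)\to\mathcal R(f)$. Moreover,

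$$N\|f-v_N\|_N^2\le2\sum_{j>N/2}j\langle f,u_j\rangle_N^2\to0.$$

Since $\varphi\le n/(2ct)$ and $n\|\cdot\|_S^2\le N\|\cdot\|_N^2$, the label energy of $f-v_N$ tends to zero. Lemma 5(b) now gives $\limsup Q_N(v_N)\le Q_\beta(f)$, and $v_N\to f$ strongly.

**Step 3: Conclusion.** Let $z_N\to z$ weakly and $v_N=Q_N^{-1}z_N$. Then $Q_N(v_N)\le\|z_N\|_N^2$ is bounded. By Steps 1 and 2, every subsequence has a strong limit point $f$ satisfying

$$Q_\beta(f)-2\langle z,f\rangle\le Q_\beta(f')-2\langle z,f'\rangle\qquad\text{for all }f'\in\mathcal A.$$

By density, $f=Q_\beta^{-1}z$. Thus $Q_N^{-1}$ converges compactly to $Q_\beta^{-1}$, and so does $\mathbf M$ by Lemma 1(b). The statements about eigenvalues and eigenvectors follow from (F1) and (F2).

The argument includes the case $n=N$, and we may run it for both problems along the same subsequence, with the same basis $(\phi_j)$. Let $z_N$ be unit vectors attaining the norm of $\mathbf M-\mathbf M^{\rm full}$. Along any weakly convergent subsequence, $\mathbf Mz_N$ and $\mathbf M^{\rm full}z_N$ have the same strong limit. This proves Eq. 3. $\square$

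## C.2 PROOF OF COROLLARY 1

***Proof.*** Each $\psi_k$ is a smooth function of $y$, so Lemma 4 applied to $\psi_k\circ T$ gives $\overline{\mathcal R}(\psi_k)<\infty$. Hence $Q_\beta$ has at least $\ell$ finite eigenvalues. Along the subsequences of Appendix C.1, the vectors $v_1,\dots,v_\ell$ converge strongly to its first eigenfunctions $f_1,\dots,f_\ell\in H_y$.

Let $p_l=\sum_{k\le\ell}\langle f_k,\psi_l\rangle^2$, so that $0\le p_l\le1$ and $\sum_lp_l=\ell$. The quantity to be bounded converges to $\sum_{l>\ell}p_l$, which is zero if $\nu_{\ell+1}=0$. Otherwise, Ky Fan's principle gives $\sum_{k\le\ell}Q_\beta(f_k)\le\sum_{k\le\ell}Q_\beta(\psi_k)$, and therefore

$$\log\frac{\nu_\ell}{\nu_{\ell+1}}\sum_{l>\ell}p_l\le\sum_{k\le\ell}\big(\mathcal E(f_k)-\mathcal E(\psi_k)\big)\le\frac1\beta\sum_{k\le\ell}\overline{\mathcal R}(\psi_k).$$

This bound does not depend on the subsequence. $\square$

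# D PROOFS BELOW AND AT THE THRESHOLD

## D.1 THE DIAGONAL OF THE GREEN'S FUNCTION

**Lemma 6.** *Under Assumption 1, $\min_iG(i,i)\ge c'\log N$ with probability tending to one. In case (B), $\min_iG(i,i)\ge(1-o_P(1))\log N$.*

***Proof.*** Let $K_J(i)=\sum_{j\le J}u_j(i)^2$. For $J_1=o(N)$, Lemma 1(a) and summation by parts give

$$G(i,i)\ge(1-o(1))\sum_{J\le J_1}\frac{K_J(i)}{J(J+1)}.\tag{9}$$

For any vector $v$, Cauchy–Schwarz gives

$$|v(i)|\le\sqrt{K_J(i)}\,\|v\|_N+\sqrt N\,\|(\mathbf I-\hat\Pi_J)v\|_N.\tag{10}$$

**Case (A).** We test Eq. 10 with needle polynomials, as is customary for Christoffel functions (Kroó & Lubinsky, 2013). By the Vapnik–Chervonenkis inequality, with probability tending to one, the empirical and true measures of every ball differ by at most $N^{-1/3}$. Every ball of radius $\varrho\ge N^{-1/(3p)}$ then has empirical measure at most $C\varrho^p$.

Let $m$ be odd, with $\log N\le m\le N^{1/(3p)}$, and let $T_m$ be the Chebyshev polynomial. Define

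$$\pi(x)=\Big(\frac{T_m(\zeta)}{m\zeta}\Big)^{2d},\qquad\zeta=\frac{|x-x_i|}{2R\sqrt d}.$$

This is a polynomial in $x$ of degree at most $k=2dm$. It satisfies $\pi(x_i)=1$ and $0\le\pi\le\min(1,(m\zeta)^{-2d})$ on the cube. Summing over dyadic shells gives $\|\pi\|_N^2\le Cm^{-p}$.

Take $v=\hat b\pi$ and $J=\lceil Cm^p\rceil\ge h_{2k}$. By Lemma 4, the last term in Eq. 10 is at most $\sqrt Ne^{-k}=o(1)$. Hence $K_J(i)\ge c'J$. Since $K_J(i)$ increases with $J$, this bound extends to all $N^{1/6}\le J\le N^{1/4}$, for all $i$. Equation 9 proves the claim.

**Case (B).** Fix a small $\eta>0$. For $N^\eta\le J\le N^{1-\eta}$, let $j=m_{\lfloor(1-\eta)J\rfloor}$. By Lemma 3, $j=(1-\eta+o(1))J$, and for any fixed $A$ and large $N$ we have $\lambda_J\le j^{-A}\lambda_j$. With $A$ large, Eq. 6 gives $\mathbb E\hat\lambda_{J+1}\le CJ\lambda_J\le N^{-5}\lambda_j$. Thus, with probability tending to one, $\hat\lambda_{J+1}\le N^{-3}\lambda_j$ for all these $J$.

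The span of $\phi_1,\dots,\phi_j$ is a sum of full eigenspaces, so it is invariant under the group. Hence $\sum_{l\le j}\phi_l^2=j$ on the orbit. The function $f=\sum_{l\le j}\phi_l(x_i)\phi_l$ therefore satisfies

$$f(x_i)=j,\qquad|f|\le j,\qquad\|f\|^2=j,$$

and $f=bF$ with $\|F\|_{\mathcal F}^2\le j/\lambda_j$. Given $x_i$, the values of $f^2/j^2$ at the other samples are independent, lie in $[0,1]$, and have mean $1/j$. Since $N/j\ge N^\eta$, Chernoff's bound and a union bound give $\|f\|_N^2\le(1+o(1))j$ for all $i$ and $J$, with probability tending to one.

Apply Eq. 10 to $v=rf$. By Eq. 6, its last term is at most $N^{-1/2}$, and $r\to1$ uniformly. We obtain $K_J(i)\ge(1-\eta-o_P(1))J$, uniformly in $i$ and $J$. By Eq. 9,

$$\min_iG(i,i)\ge\big((1-\eta)(1-2\eta)-o_P(1)\big)\log N.$$

Let $\eta\to0$. $\square$

## D.2 PROOF OF THEOREM 2

***Proof.*** Let $\mathbf G^\circ$ have eigenvectors $u_j$ and eigenvalues $\inf_tg_j$. These satisfy the bounds of Lemma 1(a), so Lemmas 2(b) and 6 apply to $\mathbf G^\circ$. The diagonal of $\mathbf{SG}^\circ\mathbf S^*$ is at least $c'\log N/n\to\infty$, and its off-diagonal part has norm $O_P(1)$. Thus, with probability tending to one, for all $t$,

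$$\mathbf{SGS}^*\succeq\mathbf{SG}^\circ\mathbf S^*\succeq\frac{c'\log N}{2n}\mathbf I.$$

The label energy is nonnegative and vanishes when $\mathbf Sv=0$. In the formula $\langle z,Q_N^{-1}z\rangle_N=\sup_v\{2\langle z,v\rangle_N-Q_N(v)\}$, take $v=\mathbf Gz-\mathbf{GS}^*(\mathbf{SGS}^*)^{-1}\mathbf{SG}z$, which vanishes on $S$. This gives

$$0\preceq\mathbf G-Q_N^{-1}\preceq\mathbf{GS}^*(\mathbf{SGS}^*)^{-1}\mathbf{SG}.$$

Finally, $\|\mathbf{SG}\|^2\le\sum_jj^{-2}\|u_j\|_S^2=O_P(1)$, uniformly in $t$. Lemma 1(b) yields the first claim. The second follows from the Davis–Kahan theorem, since the limits $1/j$ of the $g_j$ are distinct. $\square$

## D.3 PROOFS OF THEOREM 3 AND COROLLARY 2

***Proof*** *of Theorem 3.* By Lemma 6, we may assume that $0<\omega_i\le C$ for all $i$. The average of $G(i,i)$ is $\sum_jg_j\le1+\log N$. By Jensen's inequality, the average of $\omega_i$ is at least $\kappa-o(1)$. Let $U_J$ be the range of $\hat\Pi_J$, and define

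$$B_S(v)=\min_{z\in\mathbb R^S}\big\{\langle v-z,\omega(v-z)\rangle_S+\langle z,\varphi(\mathbf P_S)z\rangle_S\big\}.$$

**Step 1: For fixed $J$, $B_S-B_N\to0$ in probability, uniformly on the unit ball of $U_J$.** The vector $\omega$ is independent of $S$. By Chebyshev's inequality, $\langle\omega,q\rangle_S-\langle\omega,q\rangle_N\to0$ for each continuous $q$. Along subsequences, $\omega$ therefore has the same weak limit $\omega_\infty$ on $S$ and on the whole sample, with $0\le\omega_\infty\le C$ and $\mathbb E\omega_\infty\ge\kappa$.

By (F3), any sequence $v_N$ in the unit ball of $U_J$ has a subsequence converging uniformly to a continuous $f$. We show that both $B_S(v_N)$ and $B_N(v_N)$ converge to

$$\inf_\psi\big\{\mathbb E[\omega_\infty(f-\psi)^2]+\beta\mathcal E(\psi)\big\},\tag{11}$$

where $\psi$ ranges over finite combinations of the $\psi_k$, or over multiples of $\psi_1$ if $\beta=\infty$. In both problems, the label term is diagonal in the eigenbasis of the label kernel. Its weights are nondecreasing, the first is zero, and for $k\ge2$ the $k$-th converges to $\beta\log(1/\nu_k)\in(0,\infty]$.

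For the upper bound, take $z$ to be the combination of empirical eigenvectors that converges uniformly to $\psi$.

For the lower bound, let $z$ be a minimizer. Comparison with $z=0$ bounds its cost. The label term then bounds the part of $z$ orthogonal to the top eigenvector. The remaining coefficient is bounded by the first term, because $\mathbb E[\omega_\infty\psi_1^2]>0$. The limiting weights tend to infinity, so for each $\eta>0$, the vector $z$ is eventually within $\eta$ of its projection onto a fixed number of eigenvectors with finite limiting weights. Replacing $z$ by this projection increases the cost by at most $C\eta$. The projection converges uniformly along a subsequence, which gives the lower bound.

In case (B), Lemma 6 gives $\omega_\infty\le\kappa$, and hence $\omega_\infty=\kappa$. Replacing every $\omega_i$ by $\kappa$ in $B_N$ therefore leaves Eq. 11 unchanged. Minimizing in the eigenbasis of $\mathbf L$ then gives Eq. 5.

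**Step 2: Elimination of the high modes.** For a form $Q$ and $v\in U_J$, let $Q^J(v)=\min_{v'\perp U_J}Q(v+v')$. The inverse of $Q^J$ is $\hat\Pi_JQ^{-1}\hat\Pi_J$. If $Q\ge R_N$, then $Q^{-1}\preceq\mathbf G$, so

$$\|Q^{-1}-\hat\Pi_JQ^{-1}\hat\Pi_J\|\le2J^{-1/2}.\tag{12}$$

Let $\mathbf C=\mathbf{SG}(\mathbf I-\hat\Pi_J)\mathbf S^*$. For fixed $J$, the entries of $u_1,\dots,u_J$ are uniformly $O_P(1)$, so

$$\mathbf C=\operatorname{diag}(1/\omega_i)_{i\in S}+\mathbf O_J+o_P(1).$$

By Lemma 2(b), with probability at least $1-2J^{-1/2}-o(1)$, the matrix $\mathbf C$ lies between $(1\pm CJ^{-1/4})\operatorname{diag}(1/\omega_i)$. For large $J$ it is then invertible.

The least value of $R_N(v')$ over $v'\perp U_J$ with $\mathbf Sv'=\zeta$ is $\langle\zeta,\mathbf C^{-1}\zeta\rangle_S$. Writing $z=\mathbf S(v+v')$, we obtain on this event

$$\begin{aligned}Q_N^J(v)&=R_N(v)+\min_z\big\{\langle z-v,\mathbf C^{-1}(z-v)\rangle_S+\langle z,\varphi(\mathbf P_S)z\rangle_S\big\}\\&=R_N(v)+\big(1+O(J^{-1/4})\big)B_S(v).\end{aligned}$$

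On the other hand, $B_N$ is a quadratic form with $0\le B_N\le C\|\cdot\|_N^2$, and $R_N(v')\ge J\|v'\|_N^2$ for $v'\perp U_J$. Completing the square gives

$$(R_N+B_N)^J(v)=R_N(v)+B_N(v)+O(J^{-1})\|v\|_N^2.$$

By Step 1, the two reduced forms differ by at most $(CJ^{-1/4}+o_P(1))\|v\|_N^2$. Both dominate $\|v\|_N^2$, so their inverses differ by at most $CJ^{-1/4}+o_P(1)$ in norm. Apply Eq. 12 and Lemma 1(b), let $N\to\infty$, and then let $J\to\infty$. $\square$

***Proof*** *of Corollary 2.* Sufficiency is Theorem 1. If $n/\log N$ does not tend to infinity, pass to a subsequence on which it has a finite limit. Theorems 2 and 3, together with $B_N\le C\|\cdot\|_N^2$, give $\theta_k\le k+C+o_P(1)$, with $C$ independent of $k$.

For the fully labeled problem, the subsequential limits $\theta_k^*$ are the eigenvalues of $Q_\beta$. Ky Fan's principle, applied to $\mathcal R$ and $\mathcal E$ separately, gives

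$$\sum_{k\le\ell}\theta_k^*\ge\sum_{k\le\ell}\big(k+\beta\log(1/\nu_k)\big).$$

Since $\nu_k\to0$, there is a fixed $\ell$ such that $\theta_k^*\ge k+C+1$ for some $k\le\ell$. The $k$-th eigenvalues of $\mathbf M$ and $\mathbf M^{\rm full}$ thus remain separated, and Eq. 3 fails. $\square$
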